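# Invertible generative models for compressive sensing: a sharp computational threshold in the turning angle

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible generator can represent every image, but this does not tell us how to find an image from few measurements. We relate the cost of that search to the generator's *turning angle*, the largest angle between a latent displacement and the image displacement it causes. Consider smooth invertible generators on $\mathbb R^n$ with turning angle at most $\alpha\in[\pi/2,\pi)$, and suppose that their first two derivatives and all other scales are polynomially bounded. Let the model give probability at least $e^{-k}$ to the ball of radius $r$ around an image, which may be out-of-distribution. We give a polynomial-time algorithm that recovers the image with error $O_\varepsilon(r/\sin\alpha+\sigma)$ from
$$\frac{(2+\varepsilon)k+O_\varepsilon(\log n)}{\sin^2\alpha}$$
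Gaussian measurements with noise level $\sigma$, whenever this number is at most $n$. For $\log n\ll k\ll n\sin^2\alpha$, the leading term is exact among black-box algorithms. Given $(2-\varepsilon)k/\sin^2\alpha$ noiseless measurements, every such algorithm needs $e^{\Omega_\varepsilon(k)}$ queries on some generator in the class, even for typical samples and with access to inverses and derivatives. The case $\alpha=\pi/2$ includes convex potential flows, and larger angles admit deep residual and triangular flows under explicit conditions on their layers.

## 1 Introduction

Generative models can replace sparsity as the prior in compressive sensing (Bora et al., 2017). A generator with a low-dimensional latent space cannot reproduce images far from its range, and these include images that were rare in its training set. Asim et al. (2020) proposed invertible generators as a remedy. Their experiments show accurate recovery both in and out of distribution, and their theorem bounds the error of maximum likelihood estimation for a linear generator. They end by asking which architectures combine low representation error with easy training and easy inversion.

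The statistical side of the problem is now well understood. Jalal et al. (2021) showed that posterior sampling succeeds with $O(\log N)$ Gaussian measurements when $N$ small balls cover most of the prior. They also showed that, for each boundedly supported prior, this is necessary up to a logarithm of the signal-to-noise ratio. Adcock and Huang (2025) treat more general measurements, and Li and Hand (2026) continue the study of linear generators.

Much less is known about computation. Conditional sampling is hard in general, both for flows (Whang et al., 2021) and for diffusion models (Gupta et al., 2024). Efficient recovery has been proved for expansive networks with random weights (W. Huang et al., 2018), given an oracle that projects onto the range of the generator (Shah and Hegde, 2018), and for diffusion priors that model sparsity (Lee et al., 2026). These results do not determine how many measurements an efficient algorithm needs when it is handed a nonlinear invertible network.

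In this paper we determine that number for generators with a given bound $\alpha\in[\pi/2,\pi)$ on the turning angle. Write $K=1/\sin\alpha$. Our contributions are as follows.

- For denoising, solving one equation in latent space gives an estimator whose error depends only on $K$, the noise level, and the model's probability of a ball around the image (Theorem 1).
- For Gaussian compressive sensing, about $2K^2k$ measurements suffice in polynomial time when that probability is $e^{-k}$ and all scales are polynomially bounded (Theorem 2). The condition number of the generator plays no role.
- The count $2K^2k$ is optimal, including its constant, for black-box algorithms in the worst case over this class, when $\log n\ll k\ll n/K^2$ (Theorem 3).
- Invertibility alone is not enough. For one convex potential layer followed by one additive coupling layer, black-box recovery in polynomial time can require $\Omega(n)$ measurements when exhaustive search needs only $O(\log n)$.

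## 2 Method

Let $G:\mathbb R^n\to\mathbb R^n$ be a $C^1$ bijection with Jacobian $J_G$. Let $p_G$ be the law of $G(z)$ for $z\sim\mathcal N(0,I_n)$, and let $B(x,r)$ denote a closed Euclidean ball. Define
$$\alpha(G)=\sup_{z\ne z'}\angle\big(G(z)-G(z'),\,z-z'\big),\qquad K(G)=\frac1{\sin\max\{\alpha(G),\pi/2\}}.$$
Write $\Delta z=z-z'$ and $\Delta G=G(z)-G(z')$. By plane geometry, for $K\ge1$ we have $K(G)\le K$ if and only if
$$\|\Delta G\|\le K\|\Delta G+\tau\Delta z\|\qquad\text{for all }z,z'\text{ and all }\tau>0. \tag{1}$$
The angle is symmetric in its two arguments, so (1) also gives
$$\tau\|\Delta z\|\le K\|\Delta G+\tau\Delta z\|. \tag{2}$$
We write $\mathcal G(K,L)$ for the set of generators with $K(G)\le K$ and $\|G(0)\|\le L$ such that $G$ and $J_G$ are both $L$-Lipschitz.

**The denoiser.** If $K(G)\le K$, then $z\mapsto G(z)+\tau z$ is a bijection (Lemma 1). We can therefore define $D_\tau$ by
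$$D_\tau\big(G(z)+\tau z\big)=G(z). \tag{3}$$
This map explains its input as an image plus noise, using the image's own latent code as the noise. By (1), it is $K$-Lipschitz.

**The recovery algorithm.** We observe
$$y=Ax_0+\sigma\xi,$$
where $A\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ have independent $\mathcal N(0,1)$ entries. Given $K$, $L$ and $\varepsilon\in(0,1]$, set
$$a=\varepsilon/30,\qquad T=\lceil 2a^{-1}\log L\rceil,\qquad \tau_0=1/(L\sqrt m).$$
Split the measurements into $(A_1,y_1)$ and $(A_2,y_2)$, with $m_2=\lceil am\rceil$ rows in the second part and $m_1=m-m_2$ in the first. Draw $g_0\sim\mathcal N(0,I_n)$, and draw $\eta_1,\dots,\eta_{T+1}$ uniformly from $B(0,\tau_0/2)$, all independently. The $\eta_t$ only keep the iterates in general position.

Start from $x_1=\eta_1$, and repeat the following for $t=1,\dots,T$.

1. Apply Gram–Schmidt to the residuals $y_1-A_1x_j$, $j\le t$, to obtain $\theta_1,\dots,\theta_t$. Do the same with $y_2-A_2x_j$ to obtain $\theta'_1,\dots,\theta'_t$.
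2. Set $b_{t,j}=\langle\theta_j',y_2-A_2x_t\rangle/\sqrt{m_1m_2}$ for $j\le t$, and set $\tau_t=\max\{\tau_0,\|b_t\|\}$.
3. Form
$$u_t=x_t+A_1^{\mathrm T}\sum_{j\le t}b_{t,j}\theta_j+\sqrt{\tau_t^2-\|b_t\|^2}\;g_0.$$
4. Run gradient descent on $\frac12\|G(z)+\tau_tz-u_t\|^2$ from $z=0$, with the step size of Lemma 1, until $\|G(z)+\tau_tz-u_t\|\le\tau_0/(2K)$. Set $x_{t+1}=G(z)+\eta_{t+1}$.

The output is $\hat x=x_{T+1}$.

Steps 1–3 make $u_t$ behave like $x_0$ plus Gaussian noise of known level $\tau_t$. This is the principle of approximate message passing (Donoho et al., 2009; Metzler et al., 2016; Berthier et al., 2020). We use held-out rows in place of the usual Onsager correction, which leads to a finite-sample analysis with no dependence on $n$.

### 2.1 Details of the Turning Angle

The turning angle can be bounded from an architecture or from Jacobians.

**Proposition 1.** *All generators below are assumed to be $C^1$ bijections.*

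1. *If $G$ is monotone, meaning $\langle\Delta G,\Delta z\rangle\ge0$, then $K(G)=1$. This includes gradients of convex functions.*
2. *We have $\alpha(G_1\circ G_2)\le\alpha(G_1)+\alpha(G_2)$. If $f$ is $\beta$-Lipschitz with $\beta<1$, then $\alpha(I+f)\le\arcsin\beta$.*
3. *For $K\ge1$, we have $K(G)\le K$ if and only if, for every $J=J_G(z)$ and $\tau>0$, the matrix $J+\tau I$ is invertible and $\|J(J+\tau I)^{-1}\|\le K$.*
4. *Suppose $x=G(z)$ is generated in $\ell$ blocks by $x_j=f_j(x_{<j},z_j)$, where $f_j$ is $C^1$ and monotone in $z_j$. If $\|\partial f/\partial x\|\le\beta$ everywhere, then $K(G)\le1+\beta+\dots+\beta^{\ell-1}$.*

For example, compose one monotone layer with any number of residual layers (Behrmann et al., 2019) whose Lipschitz constants satisfy $\sum_j\arcsin\beta_j=\phi<\pi/2$. The result has $K(G)\le1/\cos\phi$.

Parts 1 and 4 place no restriction on how unevenly the generator scales its latent directions. We may also precompose $G$ with any known orthogonal matrix, since this leaves $p_G$ unchanged. By polar decomposition, every linear generator thus reduces to the case $K=1$.

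## 3 Applications

### 3.1 Denoising

**Theorem 1.** *Suppose $K(G)\le K$, and let $x_0\in\mathbb R^n$ satisfy $p_G(B(x_0,r))\ge e^{-k}$. Let $\tau,t>0$ and $g\sim\mathcal N(0,I_n)$. With probability at least $1-e^{-t^2/2}$,*
$$\|D_\tau(x_0+\tau g)-x_0\|\le(K+1)r+K\tau\big(\sqrt{2k}+t\big).$$

The noise has norm about $\tau\sqrt n$, yet $n$ does not appear in the bound. The reason is that a typical Gaussian vector lies within about $\sqrt{2k}$ of any set of probability $e^{-k}$. The noise is therefore close to the latent code of some image near $x_0$, and (3) is exact for that image and that code.

### 3.2 Compressive Sensing

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $G\in\mathcal G(K,L)$ with $L\ge2$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Fix an image $x_0$ with $\|x_0\|\le L$, a noise level $0\le\sigma\le L$, and a radius $r\in[1/L,L]$. Suppose that $p_G(B(x_0,r))\ge e^{-k}$ and*
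$$n\ \ge\ m\ \ge\ (2+\varepsilon)K^2k+C\varepsilon^{-4}K^2\log(L/\delta). \tag{4}$$
*Then, with probability at least $1-\delta$, the algorithm of Section 2 returns $\hat x$ with*
$$\|\hat x-x_0\|\le\frac{120}{\varepsilon}\,(Kr+\sigma),$$
*using $\operatorname{poly}(n,L)$ arithmetic operations and evaluations of $G$ and $J_G$.*

The algorithm is not told $r$, $k$ or $\sigma$. As $m$ grows, the theorem applies at smaller radii, so the error bound improves until it reaches the noise level or the working precision.

The theorem concerns one image at a time, and it does not assume that the image was drawn from $p_G$. This lets us bound the cost of dataset bias.

**Corollary 1.** *Let $G,\varepsilon,\delta,\sigma,r$ be as in Theorem 2. Draw $x_0$ from a distribution $\nu$ on $B(0,L)$ such that $p_G\ge\omega\nu$ as measures, where $\omega>0$. Suppose $N$ balls of radius $r/2$ cover a set of $\nu$-probability at least $1-\delta$. If (4) holds with $k=\log(N/(\omega\delta))$, then the conclusion of Theorem 2 holds with probability at least $1-3\delta$.*

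Taking $\omega=1$ gives the measurement count of posterior sampling (Jalal et al., 2021) in polynomial time, up to the factor $K^2$ and an additive logarithm. If a group of images makes up only a fraction $\omega$ of the model, the bound for that group grows by $(2+\varepsilon)K^2\log(1/\omega)$ measurements.

## 4 Theory

We now show that the leading term of (4) cannot be improved. A *black-box algorithm* receives $A$ and $y$ and may query the generator adaptively. Each query names a point, and the answer is the value and all derivatives of either $G$ or $G^{-1}$ at that point. Such queries include the log-likelihood and its gradient. The algorithm may be randomized, and its other computation is unlimited.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $n$ be even and $K\ge1$, and suppose*
$$k\ge C_\varepsilon\log n,\qquad n\ge C_\varepsilon K^2k,\qquad m\le(2-\varepsilon)K^2k.$$
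*For every black-box algorithm that makes at most $e^{\varepsilon^2k/512}$ queries, there is a smooth $G\in\mathcal G(K,n^7)$ with $n^7$-Lipschitz inverse such that the following holds. If $x_0\sim p_G$ and $y=Ax_0$, then with probability at least $0.9$,*
$$\|x_0\|\le2K,\qquad p_G\big(B(x_0,1/n)\big)\ge e^{-k},\qquad\text{and}\qquad\|\hat x-x_0\|\ge\tfrac12 .$$
*The generator is a convex potential layer followed by one additive coupling layer.*

On these same instances, Theorem 2 gives error $O_\varepsilon(K/n)=o(1)$ from $(2+\varepsilon)K^2k+O_\varepsilon(K^2\log n)$ measurements. So in the regime $\log n\ll k\ll n/K^2$, the query complexity of recovery over the class changes from exponential in $k$ to polynomial in $n$ at
$$m=\frac{2k}{\sin^2\alpha}.$$

This threshold is computational. The proof shows that exhaustive search recovers the same images from $\lceil k/\log n\rceil$ measurements. With $k=\log^2n$ and $K^2=n/(C_\varepsilon k)$, exhaustive search needs $O(\log n)$ measurements, while polynomially many queries require $\Omega(n)$.

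All results are proved in the Appendix.

## 5 Discussion

*Why does an angle determine the number of measurements?*

Measurements give a hint about a direction in image space, but a black-box algorithm has to reach the right region of latent space. Back-projecting $m$ measurements moves about $\sqrt m$ standard deviations in the direction of the image. A latent region of probability $e^{-k}$ can lie $\sqrt{2k}$ standard deviations from the origin. A generator with turning angle $\alpha$ can tilt these two directions until the cosine between them is $\sin\alpha$. The hint therefore reaches the region when $\sqrt m\,\sin\alpha>\sqrt{2k}$. Theorems 2 and 3 make both sides of this calculation precise.

*Which architectures are both expressive and easy to invert?*

Every probability distribution is the image of a Gaussian under the gradient of a convex function (Brenier, 1991; McCann, 1995), and convex potential flows are universal approximators (C.-W. Huang et al., 2021). Thus $K=1$ excludes no distribution in principle. Additional layers may make a distribution easier to learn or cheaper to represent. Our results give the worst-case price of such layers in measurements. They say nothing about the size of the network that a given distribution requires.

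*Which ideas come from earlier work?*

The turning angle is the singular angle of Wielandt (1967), studied for nonlinear maps by Chen et al. (2021) and through scaled relative graphs by Ryu et al. (2022). Its subadditivity is known. For monotone $G$, the map $D_\tau$ is the resolvent of Minty (1962). For straight-line flows it is, after rescaling, the denoiser of PnP-Flow (Martin et al., 2025), where it is used without a recovery guarantee.

The distance from a Gaussian vector to a latent set plays the role that distance to a subdifferential plays in convex recovery (Chandrasekaran et al., 2012; Amelunxen et al., 2014). Lemma 2 is due in substance to Schechtman (1989). Lemma 3 uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), with orthogonalized iterates as in Li and Wei (2022). Locally smoothed maxima of linear functions are a standard tool for oracle lower bounds (Guzmán and Nemirovski, 2015). To our knowledge, the recovery guarantees in terms of the turning angle and the matching threshold are new.

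*What remains open?*

Theorem 3 is a black-box, worst-case statement. Its generators have exponentially long descriptions, and a particular generator may be easier than its angle suggests. Theorem 2 uses the Gaussian law of $A$ and does not cover inpainting. It analyzes the algorithm of Section 2, which differs from the direct latent least squares method of Asim et al. Finally, we report no experiments, and we do not claim that trained Glow models have small $K$. Part 3 of Proposition 1 suggests a way to measure $K$, and to penalize it during training.

## 6 Appendix

### 6.1 Proofs

We use the following standard facts. See Vershynin (2018) for the first three and Muirhead (1982) for the fourth.

- **Gaussian concentration.** If $f$ is 1-Lipschitz and $g$ is standard Gaussian, then $f(g)-\mathbb Ef(g)$ is subgaussian with variance proxy 1. In particular, each of its tails at level $t$ is at most $e^{-t^2/2}$.
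- **Gaussian matrices.** A standard Gaussian $p\times q$ matrix with $p\le q$ has expected norm at most $\sqrt p+\sqrt q$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt p+t$ of $\sqrt q$.
- **Dudley's inequality.** If a continuous process $X_c$ on the unit sphere of $\mathbb R^p$ has centered subgaussian increments with variance proxy $\|c-c'\|^2$, then $\mathbb E\sup_c(X_c-X_{c_0})\le C\sqrt p$.
- **Bartlett's decomposition.** In the QR factorization of a standard Gaussian $q\times p$ matrix with $p\le q$, we have $R_{jj}\sim\chi_{q-j+1}$, and the entries above the diagonal are i.i.d. $\mathcal N(0,1)$.
- **Hadamard's theorem.** A $C^1$ map of $\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism.

Lemmas 1–3 are stated and proved after the main arguments.

#### Proof of Theorem 1

Let $\Omega=G^{-1}(B(x_0,r))$, which has Gaussian measure at least $e^{-k}$. The function $\operatorname{dist}(\cdot,\Omega)$ is 1-Lipschitz and vanishes on $\Omega$. If $M$ is its Gaussian mean, the lower tail bound gives $e^{-k}\le e^{-M^2/2}$. Hence
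$$\mathbb E\operatorname{dist}(g,\Omega)\le\sqrt{2k}. \tag{5}$$
For $z\in\Omega$ and any $u\in\mathbb R^n$, equation (3) and the Lipschitz bound on $D_\tau$ give
$$\|D_\tau(u)-G(z)\|\le K\|u-G(z)-\tau z\|\le Kr+K\|u-x_0-\tau z\|.$$
Adding $\|G(z)-x_0\|\le r$ and minimizing over $z$, we obtain
$$\|D_\tau(u)-x_0\|\le(K+1)r+K\tau\operatorname{dist}\Big(\frac{u-x_0}{\tau},\Omega\Big). \tag{6}$$
Take $u=x_0+\tau g$, and apply (5) and the upper tail bound. ∎

#### Proof of Theorem 2

Let $\Omega$ be as above. Put $S^2=T+\log(1/\delta)$, so that $S^2=O(\varepsilon^{-1}\log(L/\delta))$. If the constant in (4) is large enough, then $T\le\min\{m_1,m_2,n\}$ and $m_1\ge(1-2a)m$.

Append to each $A_i$ the corresponding part of $\xi$ as a last column, and call the result $\bar A_i$. These are independent standard Gaussian matrices, and
$$y_i-A_ix_t=\bar A_ih_t,\qquad h_t=(x_0-x_t,\sigma)\in\mathbb R^{n+1}.$$
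Let the columns of $E$ be the Gram–Schmidt basis of $h_1,\dots,h_T$. Let $\Theta$ and $\Theta'$ have columns $\theta_j$ and $\theta'_j$. By Lemma 3,
$$\bar A_1^{\mathrm T}\Theta=E(X-Z)+W,\qquad\bar A_2E=\Theta'R, \tag{7}$$
with the distributions described there. Let $\widetilde W$ consist of the column $g_0$ followed by the first $n$ rows of $W$. It is a standard Gaussian $n\times(T+1)$ matrix.

**A good event.** For an absolute constant $C_0$, the following hold together with probability at least $1-\delta$:
$$\|X-Z-\sqrt{m_1}I\|\le C_0S,\qquad\|R-\sqrt{m_2}I\|\le C_0S, \tag{8}$$
$$\sup_{\|c\|=1}\operatorname{dist}(\widetilde Wc,\Omega)\le\sqrt{2k}+C_0S,\qquad\|\widetilde W\|\le\sqrt n+C_0S. \tag{9}$$

To prove (8), note that a triangular Gaussian matrix is a conditional expectation of a full one. Its expected norm is therefore at most $2\sqrt T$, and its norm concentrates. For $j\le T$, a $\chi_{m_i-j+1}$ variable is within $\sqrt T+1+t$ of $\sqrt{m_i}$ except with probability $2e^{-t^2/2}$. A union bound over the diagonal entries completes (8). The first part of (9) follows from Lemma 2 and (5), and the second is the Gaussian matrix bound.

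We work on this event from now on. By (4), we may also assume $C_0S/\sqrt{m_2}\le a$.

**One round.** Write $h_t=E\beta_t$, and pad $b_t$ with zeros so that it lies in $\mathbb R^T$. Both $\beta_t$ and $R\beta_t$ are supported on the first $t$ coordinates. The second identity in (7) thus gives $b_t=R\beta_t/\sqrt{m_1m_2}$. By (8),
$$\|\sqrt{m_1}\,b_t-\beta_t\|\le\frac{C_0S}{\sqrt{m_2}}\|\beta_t\|,\qquad(1-a)\|h_t\|\le\sqrt{m_1}\|b_t\|\le(1+a)\|h_t\|. \tag{10}$$
Combining this with the first identity in (7) and with $m_2\ge am$, we get
$$\|\bar A_1^{\mathrm T}\Theta b_t-h_t-Wb_t\|\le C_0S\Big(1+2\sqrt{m_1/m_2}\Big)\|b_t\|\le\frac{3C_0S}{\sqrt a}\,\tau_t.$$
The vector $c_t=\tau_t^{-1}\big(\sqrt{\tau_t^2-\|b_t\|^2},\,b_t\big)$ has unit length. Restricting the last display to the first $n$ coordinates shows that
$$\|u_t-x_0-\tau_t\widetilde Wc_t\|\le\frac{3C_0S}{\sqrt a}\,\tau_t. \tag{11}$$
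Although $c_t$ depends on $\widetilde W$, the bound (9) is uniform over unit vectors and so applies to it.

By Lemma 1 and the stopping rule, $\|x_{t+1}-D_{\tau_t}(u_t)\|\le\tau_0\le\tau_t$. Write $d_t=\|x_t-x_0\|$. Then (6), (9) and (11) give
$$d_{t+1}\le2Kr+K\Lambda\tau_t,\qquad\Lambda=\sqrt{2k}+\frac{(4C_0+1)S}{\sqrt a}. \tag{12}$$

**Contraction.** We have $\Lambda^2\le(1+a)2k+O(S^2/a^2)$. Since $1+\varepsilon/2=1+15a$, condition (4) implies
$$K^2\Lambda^2\le\frac{(1+a)m}{1+15a}.$$
Set $\kappa=(1+a)K\Lambda/\sqrt{m_1}$. Because $a\le1/30$,
$$\kappa^2\le\frac{(1+a)^3}{(1-2a)(1+15a)}\le(1-a)^2.$$
By (10), $\tau_t\le\tau_0+(1+a)(d_t+\sigma)/\sqrt{m_1}$. Also $K\Lambda\tau_0\le1/L\le r$. Hence (12) becomes
$$d_{t+1}\le(1-a)d_t+3Kr+\sigma.$$
Now $d_1\le2L$ and $(1-a)^T\le L^{-2}$, so
$$d_{T+1}\le2r+\frac{3Kr+\sigma}{a}\le\frac{120}{\varepsilon}(Kr+\sigma).$$

**Running time.** By (4), the quantities $K$, $1/a$, $T$ and $S$ are all $O(n)$. The recursion bounds every $d_t$ by a polynomial in $n$ and $L$. By (9)–(11), the same is true of $\tau_t$ and $\|u_t\|$. Since $\tau_t\ge1/(L\sqrt n)$, Lemma 1 shows that each execution of Step 4 takes polynomially many iterations. ∎

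#### Proof of Corollary 1

Discard the balls of $\nu$-probability less than $\delta/N$. With probability at least $1-2\delta$, the image $x_0$ lies in one of the remaining balls. That ball is contained in $B(x_0,r)$, so $p_G(B(x_0,r))\ge\omega\delta/N$. Apply Theorem 2 conditionally on $x_0$. ∎

#### Proof of Theorem 3

The notation in this proof is separate from that of the preceding ones. Set
$$a=\frac{\varepsilon^2}{10^4},\qquad d=\frac n2,\qquad N=\lfloor e^{(1-a)k}\rfloor,\qquad\lambda=n^{-3},$$
$$\rho=(1-2a)\sqrt{2k/d},\qquad s=(1-4a)\sqrt{K^2-1}.$$
We write $o(1)$ for quantities that tend to zero, uniformly over the allowed parameters, as $C_\varepsilon\to\infty$ with $\varepsilon$ fixed. In this limit $n$ and $k$ grow, while $K^2k/n$ and $\rho$ tend to zero.

**Step 1: a random generator.** Draw $v_1,\dots,v_N$ and $w_1,\dots,w_N$ independently from $\mathcal N(0,I_d/d)$. On $\mathbb R^d$, define the convex function
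$$h(q)=\max\Big\{1,\ \rho\|q\|,\ \max_i\langle v_i,q\rangle\Big\}.$$
Let $\varrho$ be a product of $d$ copies of a fixed smooth probability density, each rescaled to be supported on $[-n^{-2},n^{-2}]$. Its support lies in $B(0,1/n)$. The map $p=\nabla(h*\varrho)$ is smooth and monotone, and it takes values in
$$\mathcal C=\operatorname{conv}\big(B(0,\rho)\cup\{v_1,\dots,v_N\}\big).$$
Fix a smooth function $\psi$ that equals $0$ on $(-\infty,a]$, equals $1$ on $[1-a,\infty)$, and satisfies $0\le\psi'\le1/(1-3a)$. For $z=(z_1,z_2)\in\mathbb R^d\times\mathbb R^d$, define
$$f(q)=\sum_i\psi(\langle v_i,q\rangle)\,w_i,\qquad G(z)=\big(p(z_1),\ s f(p(z_1))\big)+\lambda z.$$
The map $z\mapsto(p(z_1),0)+\lambda z$ is the gradient of a smooth, strongly convex function, and hence a diffeomorphism. The generator $G$ is this map followed by an additive coupling layer. So $G$ is a diffeomorphism for every realization.

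**Step 2: membership in the class.** Let $\mu=a^3/8$. Let $\mathcal E$ be the event that the Gram matrices of $(v_i)$ and of $(w_i)$ are both entrywise within $\mu$ of the identity. Bernstein's inequality and a union bound give
$$\Pr(\mathcal E^c)\le4N^2e^{-c\mu^2d}=o(1)$$
for an absolute constant $c>0$. Assume $\mathcal E$ for the rest of this step. Then $\mathcal C\subset B(0,\sqrt2)$ and $f(v_i)=w_i$.

Let $q\in\mathcal C$, and suppose exactly $j$ indices satisfy $\langle v_i,q\rangle>a$. Summing over them gives $ja\le\sqrt2\sqrt{j+j^2\mu}$, so $j\le4/a^2$. The Gram matrices of the corresponding $v_i$ and $w_i$ have norm at most $1+j\mu\le1+a/2$. Only these indices contribute to the derivatives of $f$ at $q$. Therefore
$$\|J_f(q)\|\le\frac{1+a/2}{1-3a}\le\frac1{1-4a}.$$
Since $\mathcal C$ is convex, $sf$ is $\sqrt{K^2-1}$-Lipschitz on $\mathcal C$.

We now verify (1). Write $\Delta G=(\gamma_1,\gamma_2)$ and $\Delta G+\tau\Delta z=(\gamma_1',\gamma_2')$, and let $b$ be the increment of $sf(p(z_1))$. Monotonicity of $p$ gives $\|\Delta p\|\le\|\gamma_1\|\le\|\gamma_1'\|$. In particular, $\|b\|^2\le(K^2-1)\|\gamma_1\|^2$. The vector $\gamma_2=b+\lambda\Delta z_2$ is a convex combination of $b$ and $\gamma_2'=b+(\lambda+\tau)\Delta z_2$. Hence
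$$\|\Delta G\|^2\le\|\gamma_1\|^2+\|b\|^2+\|\gamma_2'\|^2\le K^2\|\gamma'_1\|^2+\|\gamma_2'\|^2\le K^2\|\Delta G+\tau\Delta z\|^2.$$
Thus $K(G)\le K$.

Differentiating $\varrho$ in the convolution $p=(\nabla h)*\varrho$ bounds the first two derivatives of $p$ by $O(n^3)$ and $O(n^6)$. On $\mathcal C$, the function $f$ and its first two derivatives are bounded by a constant depending only on $a$. Since $s\le\sqrt n$, we have $G\in\mathcal G(K,n^7)$ for large $n$. Finally, $\lambda\|\Delta z_1\|\le\|\gamma_1\|$ and $\lambda\|\Delta z_2\|\le\|\gamma_2\|+K\|\gamma_1\|$, so $G^{-1}$ is $n^7$-Lipschitz.

**Step 3: typical samples.** Draw $z\sim\mathcal N(0,I_n)$ independently, and let $x_0=G(z)$. Let $V_i$ be the event that

- $\|z_1\|\ge(1-a)\sqrt d$ and $\|z\|\le2\sqrt n$, and
- $\langle v_i,z_1\rangle$ exceeds every other term in the maximum $h(z_1)$ by at least $3/n$.

These events are disjoint. We claim that their union has probability $1-o(1)$.

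Given $z_1$, the variables $\sqrt d\,\langle v_i,z_1\rangle/\|z_1\|$ are i.i.d. standard Gaussians. Their maximum $M$ is at least $(1-a)\sqrt{2k}$ with probability $1-o(1)$. This gives the required margin over the terms $1$ and $\rho\|z_1\|$. If $\varphi$ and $\Phi$ are the standard normal density and distribution function, the gap between the two largest variables exceeds $t$ with probability
$$N\int\varphi(x+t)\Phi(x)^{N-1}\,dx=\mathbb E\,e^{-tM-t^2/2}\ge1-t\sqrt{2k}-t^2/2.$$
Taking $t=6/n$ proves the claim.

On $\mathcal E$, every term of $h$ is $\sqrt2$-Lipschitz. So on $\mathcal E\cap V_i$, the function $h$ equals $\langle v_i,\cdot\rangle$ throughout $B(z_1,1/n)$. It follows that
$$x_0=(v_i,sw_i)+\lambda z,\qquad\|x_0\|\le2K. \tag{13}$$
Fix a realization in $\mathcal E$. Any two samples arising from the same $V_i$ are within $4\lambda\sqrt n\le1/n$ of each other. Thus $p_G(B(x_0,1/n))\ge\Pr_z(V_i)$ on $V_i$. The events with $\Pr_z(V_i)<e^{-k}$ have total probability at most $Ne^{-k}=o(1)$. This proves the first two assertions of the theorem with probability $1-o(1)$.

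**Step 4: comparison with a generator that omits the image.** Write $A=[A_1,A_2]$ for the two column blocks. Let $\mathcal A$ be the event that all singular values of both blocks lie in $[(1-a)\sqrt d,(1+a)\sqrt d]$. Since $m/d=o(1)$, this event has probability $1-o(1)$.

Let $\mathcal S$ be the event that $\|\hat x-x_0\|<1/2$. By symmetry in the indices, it suffices to show that
$$N\Pr(V_1\cap\mathcal E\cap\mathcal A\cap\mathcal S)=o(1). \tag{14}$$

Let $G'$ be the generator built without $(v_1,w_1)$. On the whole probability space, define
$$\tilde x=(\tilde v,\tilde w)=(v_1,sw_1)+\lambda z.$$
Consider an auxiliary run of the algorithm, with the same random coins, input $(A,A\tilde x)$, and oracle $G'$. Each query concerns a latent point, which for an inverse query at $x$ is $(G')^{-1}(x)$. Let $q_1,\dots,q_Q$ be the first blocks of these latent points, where $Q\le e^{\varepsilon^2k/512}$. Let $q_{Q+1}$ be the first block of the output. Define
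$$H=\big\{\langle\tilde v,q_j\rangle>(1-2a)\rho\|q_j\|\ \text{ for some }j\le Q+1\big\}.$$
We show that $V_1\cap\mathcal E\cap\mathcal S\subset H$.

Suppose that $V_1\cap\mathcal E$ holds and $H$ does not. Then $x_0=\tilde x$. Since $2\lambda\sqrt n\le a\rho$, we have $\langle v_1,q_j\rangle\le(1-a)\rho\|q_j\|$ for every $j$. For $q\in B(q_j,2/n)$, it follows that
$$\langle v_1,q\rangle\le(1-a)\rho\|q\|+6/n<\max\{1,\rho\|q\|\}.$$
Removing $v_1$ therefore leaves $p$ unchanged near $q_j$. There, $p$ takes values in the convex hull of $B(0,\rho)$ and $v_2,\dots,v_N$. This gives $\langle v_1,p\rangle\le\max\{2\rho,\mu\}\le a$, so the first term of $f(p)$ vanishes.

Thus $G=G'$ near every queried latent point, and their inverses agree near its image. By induction on the queries, the real and auxiliary runs coincide. The output then satisfies
$$\|\hat x-x_0\|^2\ge\|q_{Q+1}\|^2-2\rho\|q_{Q+1}\|+\|\tilde v\|^2\ge\|\tilde v\|^2-\rho^2\ge\tfrac14,$$
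so $\mathcal S$ fails. This proves the inclusion.

**Step 5: the probability of $H$.** Condition on $A\in\mathcal A$. The blocks $\tilde v$ and $\tilde w$ are independent isotropic Gaussians, independent of $G'$, with coordinate variances
$$\sigma_1^2=1/d+\lambda^2\le(1+a)/d,\qquad\sigma_2^2=s^2/d+\lambda^2.$$
The covariance of $A\tilde x$ is
$$\Sigma=\sigma_1^2A_1A_1^{\mathrm T}+\sigma_2^2A_2A_2^{\mathrm T}\succeq(1-a)^2(1+s^2)I\succeq(1-a)^2(1-4a)^2K^2I.$$
The conditional mean of $\tilde v$ given $A\tilde x$ is $\bar v=\sigma_1^2A_1^{\mathrm T}\Sigma^{-1/2}\zeta$, where $\zeta=\Sigma^{-1/2}A\tilde x\sim\mathcal N(0,I_m)$. Hence
$$\|\bar v\|\le\frac{(1+8a)\|\zeta\|}{K\sqrt d}.$$
The remainder $\tilde v-\bar v$ is a centered Gaussian with covariance at most $\sigma_1^2I$. It is independent of $A\tilde x$, $G'$ and the coins, and therefore of all the $q_j$.

Take $t=\varepsilon\sqrt{2k}/16$. Except with probability $(Q+2)e^{-t^2/2}$, we have $\|\zeta\|\le\sqrt m+t$ and $\langle\tilde v-\bar v,q_j\rangle\le\sigma_1t\|q_j\|$ for all $j$. Since $\sqrt m/K\le(1-\varepsilon/4)\sqrt{2k}$, these bounds imply
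$$\langle\tilde v,q_j\rangle\le(1+8a)\Big(1-\frac\varepsilon8\Big)\sqrt{2k/d}\,\|q_j\|\le(1-2a)\rho\|q_j\|.$$
Consequently
$$\Pr(H\cap\mathcal A)\le(Q+2)e^{-\varepsilon^2k/256}\le3e^{-\varepsilon^2k/512}. \tag{15}$$

**Step 6: accounting for the event $V_1$.** The event $H\cap\mathcal A$ is determined by $\tilde x$, $A$, $G'$ and the coins. Given these, $z_1$ is Gaussian with mean $(\lambda/\sigma_1^2)\tilde v$ and covariance at most $I$. Note that $\lambda/\sigma_1^2\le1/n$.

On $V_1\cap\mathcal E$, we have $\|\tilde v\|\le1+a$ and
$$\langle\tilde v,z_1\rangle\ge\langle v_1,z_1\rangle\ge\rho\|z_1\|\ge(1-3a)\sqrt{2k}.$$
For large $k$, the conditional probability of these two inequalities is at most
$$\exp\Big(-\frac{((1-3a)\sqrt{2k}-1)^2}{2(1+a)^2}\Big)\le e^{-(1-9a)k}.$$
Together with (15), this bounds the left side of (14) by
$$3e^{8ak-\varepsilon^2k/512}\le3e^{-\varepsilon^2k/1024}=o(1).$$

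Thus $\mathcal E$ and all three assertions of the theorem hold together with probability $1-o(1)$. By averaging, some fixed realization in $\mathcal E$ makes the three assertions hold with probability at least $0.9$. ∎

**Exhaustive search on these instances.** Let $m\ge k/\log n$, and return the point $(v_j,sw_j)$ whose measurements are closest to $y$. On $\mathcal E\cap V_i$, equation (13) shows that the correct point has residual at most $4\lambda\sqrt{nm}<n^{-2}\sqrt m$ with probability $1-o(1)$. Every other point is at distance at least 1 from $x_0$. The bound $\Pr(\chi_m^2\le t^2m)\le(et^2)^{m/2}$ shows that its residual is below $n^{-2}\sqrt m$ with probability at most $n^{-m}$. Since $Nn^{-m}\le e^{-ak}$, the search has error at most $2\lambda\sqrt n$ with probability $1-o(1)$.

#### Proof of Proposition 1

Part 1 follows from the definition. The first claim of part 2 is the triangle inequality for angles. For the second claim, note that $\Delta z+\Delta f$ lies in the ball of radius $\beta\|\Delta z\|$ around $\Delta z$.

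For part 3, differentiating (1) and (2) gives the forward implication. Conversely, the stated bound gives $\|\tau(J+\tau I)^{-1}\|\le K+1$. By Hadamard's theorem, $G+\tau I$ is a diffeomorphism. The map $G\circ(G+\tau I)^{-1}$ has Jacobian $J(J+\tau I)^{-1}$, so it is $K$-Lipschitz. This is (1).

For part 4, let $F=\partial f/\partial x$, which is strictly block lower triangular. Let $M=\partial f/\partial z$, which is block diagonal and satisfies $M+M^{\mathrm T}\succeq0$. Then $J=FJ+M$. The block diagonal matrix $P=(I+M/\tau)^{-1}$ satisfies $\|P\|\le1$ and $\|I-P\|\le1$. For any vector $v$, put $u=(J+\tau I)v$. Substituting $v=(u-Jv)/\tau$ into $Jv=FJv+Mv$ gives
$$Jv=PF\,Jv+(I-P)u.$$
Since $(PF)^\ell=0$, we obtain $\|Jv\|\le\sum_{j<\ell}\beta^j\|u\|$. In particular, $u=0$ forces $v=0$. Now apply part 3. ∎

#### Supplementary lemmas

The first lemma shows that the denoiser exists and can be computed by gradient descent.

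**Lemma 1.** *If $K(G)\le K$ and $\tau>0$, then $F=G+\tau I$ is a diffeomorphism and $D_\tau$ is $K$-Lipschitz. In particular,*
$$\|G(z)-D_\tau(u)\|\le K\|F(z)-u\|\qquad\text{for all }z,u.$$
*If moreover $G\in\mathcal G(K,L)$, run gradient descent on $\Psi(z)=\frac12\|F(z)-u\|^2$ from $z=0$ with step size*
$$\gamma=\big((L+\tau)^2+L(L+\|u\|)\big)^{-1}.$$
*Each step multiplies $\Psi$ by at most $1-\gamma\tau^2/K^2$.*

*Proof.* By (2), the smallest singular value of $J_F$ is at least $\tau/K$, so Hadamard's theorem applies. The Lipschitz bound is (1), and the displayed inequality follows because $G(z)=D_\tau(F(z))$.

Let $e=F(z)-u$, and suppose $\|e\|\le L+\|u\|$. This holds at $z=0$. The map $F$ is $(L+\tau)$-Lipschitz and $J_F$ is $L$-Lipschitz, so
$$\Psi(z+v)\le\Psi(z)+\langle J_F^{\mathrm T}e,v\rangle+\tfrac12\big(L\|e\|+(L+\tau)^2\big)\|v\|^2.$$
Taking $v=-\gamma J_F^{\mathrm T}e$ decreases $\Psi$ by at least $\frac\gamma2\|J_F^{\mathrm T}e\|^2\ge\gamma\tau^2\Psi(z)/K^2$. The bound on $\|e\|$ is therefore preserved, and the claim follows by induction. ∎

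The second lemma controls all unit combinations of a few Gaussian vectors at once.

**Lemma 2.** *Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, let $g\sim\mathcal N(0,I_n)$, and let $W$ be a standard Gaussian $n\times p$ matrix. With probability at least $1-e^{-t^2/2}$,*
$$\sup_{\|c\|=1}f(Wc)\le\mathbb Ef(g)+C\sqrt p+t,$$
*where $C$ is an absolute constant.*

*Proof.* For unit vectors $c$ and $c'$, the vectors $c_\pm=(c\pm c')/2$ are orthogonal. Hence $Wc_+$ and $Wc_-$ are independent. Given $Wc_+$, the increment
$$f(Wc)-f(Wc')=f(Wc_++Wc_-)-f(Wc_+-Wc_-)$$
is an odd, 2-Lipschitz function of $Wc_-\sim\mathcal N(0,\|c_-\|^2I)$. It is therefore centered and subgaussian with variance proxy $4\|c_-\|^2=\|c-c'\|^2$. Dudley's inequality bounds the mean of the supremum by $\mathbb Ef(g)+C\sqrt p$. The supremum is a 1-Lipschitz function of $W$ in the Frobenius norm, so Gaussian concentration finishes the proof. ∎

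The last lemma describes the effect of reusing the measurements in every round. It uses the notation from the proof of Theorem 2.

**Lemma 3.** *Suppose $T\le\min\{m_1,m_2,n\}$. Almost surely, $h_1,\dots,h_T$ are linearly independent, and so is each of the two sequences of residuals. On an enlarged probability space, (7) holds with matrices that have the following distributions:*

- *$X$ is diagonal, with $X_{jj}\sim\chi_{m_1-j+1}$.*
- *$Z$ is upper triangular, with i.i.d. $\mathcal N(0,1)$ entries on and above the diagonal.*
- *$W$ is a standard Gaussian $(n+1)\times T$ matrix that is independent of $g_0$.*
- *$R$ is the triangular QR factor of a standard Gaussian $m_2\times T$ matrix.*

*No other independence among these matrices is asserted.*

*Proof.* Draw $Z$ independently of everything else. The points $x$ for which $(x_0-x,\sigma)$ lies in the span of $h_1,\dots,h_{t-1}$ form an affine set of dimension at most $t-1<n$. The fresh perturbation $\eta_t$ makes $x_t$ avoid this set almost surely.

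Let $e_j$ be the columns of $E$. Let $P_t$ and $\Pi_t$ be the orthogonal projections onto the complements of $e_1,\dots,e_t$ and $\theta_1,\dots,\theta_t$, respectively. Let $\mathcal F_t$ be generated by $g_0$, all the $\eta_j$, and, for $j\le t$, the vectors $\bar A_1e_j$, $\bar A_2e_j$ and $\bar A_1^{\mathrm T}\theta_j$ together with column $j$ of $Z$.

We prove two statements by induction on $t$.

1. The iterate $x_{t+1}$ is $\mathcal F_t$-measurable.
2. Given $\mathcal F_t$, the blocks $\Pi_t\bar A_1P_t$ and $\bar A_2P_t$ are independent standard Gaussian matrices on their respective subspaces.

Both statements hold for $t=0$. Assume they hold for $t-1$. Since $x_0$ and $\sigma$ are deterministic, $e_t$ is $\mathcal F_{t-1}$-measurable.

First reveal $\bar A_2e_t$ and $\Pi_{t-1}\bar A_1e_t$. Conditionally, these are standard Gaussian vectors in dimensions $m_2$ and $m_1-t+1$. The remaining components of $\bar A_1e_t$ are already known from the vectors $\bar A_1^{\mathrm T}\theta_j$ with $j<t$. Put $X_{tt}=\|\Pi_{t-1}\bar A_1e_t\|$, which is almost surely positive.

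The vector $h_t$ is a positive multiple of $e_t$ plus a combination of earlier basis vectors. The images of those earlier vectors under $\bar A_1$ span the same space as $\theta_1,\dots,\theta_{t-1}$. Therefore
$$\theta_t=\Pi_{t-1}\bar A_1e_t/X_{tt}.$$
It follows that $\bar A_1^{\mathrm T}\theta_t$ has coordinate $0$ along $e_j$ for $j<t$, and coordinate $X_{tt}$ along $e_t$.

The block $\Pi_{t-1}\bar A_1P_t$ is conditionally independent of the vectors just revealed. Hence $P_t\bar A_1^{\mathrm T}\theta_t$ is conditionally standard Gaussian in the range of $P_t$, and it is independent of $\Pi_t\bar A_1P_t$ and $\bar A_2P_t$. Reveal it, and define column $t$ of $W$ by
$$w_t=P_t\bar A_1^{\mathrm T}\theta_t+\sum_{j\le t}Z_{jt}e_j.$$
Given $\mathcal F_{t-1}$, this vector has law $\mathcal N(0,I_{n+1})$. We also have
$$\bar A_1^{\mathrm T}\theta_t=X_{tt}e_t-\sum_{j\le t}Z_{jt}e_j+w_t,$$
which is column $t$ of the first identity in (7). Round $t$ of the algorithm uses only revealed quantities, so $x_{t+1}$ is $\mathcal F_t$-measurable. This completes the induction.

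The induction shows that the columns of $W$ are i.i.d. standard Gaussians independent of $g_0$. It also shows that $\bar A_2E$ is a standard Gaussian matrix. The change of basis from $(e_j)$ to $(h_j)$ is upper triangular with positive diagonal, so Gram–Schmidt applied to the columns of $\bar A_2E$ produces $\Theta'$. This gives the second identity in (7). ∎
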